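# A solvability criterion for the nonsymmetric T-Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner and Palitta proved that, under M-matrix assumptions, the nonsymmetric T-Riccati equation has a minimal nonnegative solution whenever it has a nonnegative supersolution. We replace this hypothesis by a necessary and sufficient condition on the coefficients. The condition covers reducible and critical data, needs only sign assumptions, and can be checked in polynomial time. A strict supersolution exists exactly when an explicit spectral radius $\kappa$ is less than one. For the Newton–Kleinman method we prove convergence up to and including the irreducible critical case $\kappa=1$, with bounds that hold from the first step.

## 1. Introduction

This paper is concerned with the nonsymmetric T-Riccati equation
$$\mathcal R(X):=DX+X^TA-X^TBX+C=0,\qquad A,B,C,D\in\mathbb R^{n\times n},\tag{1.1}$$
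and with the question of when it has an entrywise minimal nonnegative solution $X_{\min}$.

Motivated by equilibrium models in macroeconomics, Benner and Palitta [3] studied (1.1) under the hypothesis
$$B\ge0,\quad C\le0,\quad\text{the matrix of }\mathcal S(X):=DX+X^TA\text{ is a nonsingular M-matrix.}\tag{1.2}$$
They proved that $X_{\min}$ exists if $\mathcal R(Y)\ge0$ for some $Y\ge0$ [3, Theorem 2.1], and that Newton's method converges to it if $\mathcal R(Y)>0$ [3, Theorem 3.3]. Finding such a $Y$ is again a quadratic problem.

Benner, Iannazzo, Meini and Palitta [2] linked (1.1) to a palindromic pencil. With its block rows exchanged, this pencil is
$$K(z)=K_0+zK_1:=\begin{bmatrix}A&-B\\ C&D\end{bmatrix}+z\begin{bmatrix}D^T&-B^T\\ C^T&A^T\end{bmatrix}.$$
They showed that $X_{\min}$ exists if $B\ge0$, $C\le0$, $\mathcal S^{-1}\ge0$, $D^{-1}\ge0$, and $K_0\xi\ge0$ for some $\xi>0$ [2, Proposition 7]. For $n\ge2$, hypothesis (1.2) forces $A\le0$, so within that class the test applies only when $A=B=0$. Further sufficient conditions based on the pencil appear in [8]. We know of no earlier characterization in terms of the coefficients.

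We give one in Theorem 2.6. It asks for which $z>0$ each irreducible block of the pencil is an M-matrix, and how the resulting intervals are ordered. In the two main cases the answer is simpler. Put
$$E:=A+D^T,\quad G:=B+B^T,\quad Q:=-C-C^T,\quad K:=K(1)=\begin{bmatrix}E&-G\\-Q&E^T\end{bmatrix},$$
and, for nonsingular $E$,
$$\kappa:=\rho(E^{-1}GE^{-T}Q).$$
Under (1.2), a strict supersolution exists if and only if $\kappa<1$ (Theorem 2.10). If $K$ is irreducible, $X_{\min}$ exists if and only if $\kappa\le1$ (Theorem 2.7). In both cases every Newton step at least halves a weighted norm of the residual (Theorem 3.1).

Several tools come from earlier work. Bounding monotone iterates by $Z_ku\le v$ is the device used by Guo [6] for the standard nonsymmetric Riccati equation, and it also appears in [2]. The critical Newton iteration for that equation is treated in [7]. For irreducible quasi-birth-and-death matrices, criteria based on the Perron root of the symbol and on superharmonic vectors are given in [10, 11]. For general monotone quadratic systems, the role of the zero pattern and the monotone convergence of Newton's method are explained in [5, 12].

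Section 2 contains the existence theory and section 3 the analysis of the Newton–Kleinman method. Section 4 gives examples, and section 5 concludes.

Inequalities between matrices are entrywise, $\rho$ is the spectral radius, and $\mathbf 1$ is the vector of ones. We write $[u;v]$ for stacked vectors, and $P^{-1}\ge0$ includes the assertion that $P$ is invertible. We use two sets of hypotheses.

**Assumption 1.1.** $B\ge0$, $C\le0$, $A\le0$, and $D$ is a Z-matrix.

**Assumption 1.2.** $B\ge0$, $C\le0$, $\mathcal S^{-1}\ge0$, and $E^{-1}\ge0$.

The following standard facts [4, 13] will be used throughout.

**Lemma 1.3.**

(i) *A Z-matrix $P$ is a nonsingular M-matrix if and only if $P^{-1}\ge0$, and if and only if $Px>0$ for some $x\ge0$.*

(ii) *An irreducible Z-matrix $P$ has a positive eigenvector with a simple real eigenvalue $\mu$. It is an M-matrix if and only if $\mu\ge0$, and if and only if $Px\ge0$ for some $x>0$.*

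(iii) *If $M^{-1}\ge0$ and $P\ge0$, the following are equivalent: $(M-P)^{-1}\ge0$; $\rho(M^{-1}P)<1$; $M-tP$ is nonsingular for all $t\in[0,1]$; $(M-P)x>0$ for some $x\ge0$. When they hold, $0\le(M-P')^{-1}\le(M-P)^{-1}$ for $0\le P'\le P$.*

For any $Z$, set $D_Z:=D-Z^TB$ and $A_Z:=A-BZ$. The Fréchet derivative of $\mathcal R$ is $\mathcal R'[Z](H)=D_ZH+H^TA_Z$, and direct multiplication gives
$$\mathcal R(Z+H)=\mathcal R(Z)+\mathcal R'[Z](H)-H^TBH,\tag{1.3}$$
$$\mathcal R'[Z](H)+\mathcal R'[Z](H)^T=(E-GZ)^TH+H^T(E-GZ),\tag{1.4}$$
$$K(z)=\begin{bmatrix}I&0\\-Z^T&I\end{bmatrix}\Delta_Z(z)\begin{bmatrix}I&0\\-Z&I\end{bmatrix},\quad \Delta_Z(z):=\begin{bmatrix}A_Z+zD_Z^T&-B-zB^T\\ \mathcal R(Z)+z\mathcal R(Z)^T&D_Z+zA_Z^T\end{bmatrix}.\tag{1.5}$$
For a solution $Z$, the first block column of (1.5) gives the deflating subspace relation of [2, Theorem 1]. From (1.4),
$$y^T\mathcal R'[Z](H)\,y=(Hy)^T(E-GZ)y\quad\text{for every }y\in\mathbb R^n.\tag{1.6}$$

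Hypothesis (1.2) implies both assumptions. For $i\ne j$ we have $\mathcal S(X)_{ij}=\sum_lD_{il}X_{lj}+\sum_lX_{li}A_{lj}$. Hence, if $n\ge2$, all entries of $A$ and all off-diagonal entries of $D$ occur off the diagonal of the matrix of $\mathcal S$ (cf. [3]). If $n=1$, we replace $(D,A)$ by $(D+A,0)$. This gives Assumption 1.1. Next, $H\mapsto\mathcal S(H)+sH$ is onto for all $s\ge0$, and $y^T(\mathcal S(H)+sH)y=(Hy)^T(E+sI)y$. Thus the Z-matrix $E+sI$ is nonsingular for all $s\ge0$, and so $E^{-1}\ge0$.

## 2. Existence of a minimal solution

### 2.1. A necessary and sufficient condition

Assumption 1.1 holds throughout this subsection. After dividing the coefficients by a positive number, we may suppose that $D=I-N$ with $N\ge0$. Consider
$$Z_0=0,\qquad Z_{k+1}=F(Z_k),\qquad F(Z):=Z-\mathcal R(Z)=NZ-Z^TA+Z^TBZ-C.\tag{2.1}$$
The map $F$ preserves order on nonnegative matrices. As in [3, Theorem 2.1], induction shows that the $Z_k$ are nondecreasing and lie below every $Y\ge0$ with $\mathcal R(Y)\ge0$. If they are bounded, their limit is $X_{\min}$. So a nonnegative solution exists exactly when $X_{\min}$ does, and we then call (1.1) *solvable*.

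The supports of the $Z_k$ increase, and each determines the next. They are therefore constant for $k\ge n^2$. Call an index $i$ *active* if row $i$ of $Z_{n^2}$ is nonzero. The active indices can be found by Boolean operations, and all indices are active if $C$ has no zero row. If none is active, then $C=0=X_{\min}$, and we leave this case aside. A hat denotes the principal submatrix on the active indices. The *reduced equation* has coefficients $\hat A,\hat B,\hat C,\hat D$.

**Lemma 2.1.** *Equation (1.1) is solvable if and only if the reduced equation is solvable and, for its minimal solution $\hat X$, the matrix $\hat D-\hat X^T\hat B$ is a nonsingular M-matrix.*

*Proof.* Let $Y_k$, $A_*$ and $C_*$ consist of the active rows of $Z_k$, $A$ and $C$. The other rows of $Z_k$ vanish, so
$$Y_{k+1}=(\hat N+\hat Z_k^T\hat B)Y_k+P_k,\qquad P_k:=-C_*-\hat Z_k^TA_*\ge0.$$
The active columns of this relation show that $\hat Z_k$ is the sequence (2.1) of the reduced equation. Under either condition of the lemma, $\hat Z_k$ therefore increases to $\hat X$, and $P_k$ increases to a limit $P$. With $T:=\hat N+\hat X^T\hat B$, we get $Y_k\le\sum_{j<k}T^jP$. If $\rho(T)<1$, the $Y_k$ are bounded.

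Conversely, let $Y_k\to Y$. Then $Y=TY+P$, so $Y=\sum_{j<k}T^jP+T^kY\ge Y_k+T^kY$. Hence $T^kY\to0$. Since $Y\mathbf 1>0$, this gives $\rho(T)<1$. ∎

For $z>0$, the matrices $K(z)$ are Z-matrices with a common off-diagonal zero pattern. Label their rows and columns $1,\dots,n,1',\dots,n'$, and put $(i')'=i$. Write $p\preceq q$ if $p=q$ or the directed graph of $K$ has a path from $p$ to $q$. Since $G$ and $Q$ are symmetric,
$$p\preceq q\iff q'\preceq p'.\tag{2.2}$$
The strongly connected components of this graph are called *classes*. They are partially ordered by $\preceq$, and $c\prec d$ means $c\preceq d$ and $c\ne d$. Let $K_c(z)$ be the principal submatrix on the class $c$, and set
$$J_c:=\{z>0:\ K_c(z)\text{ is an M-matrix}\}.$$
We call the pencil *admissible* if

- **(a)** $\det K(z)$ is not identically zero;
- **(b)** $J_c\ne\emptyset$ for every class $c$;
- **(c)** $\inf J_d<\sup J_c$ whenever $c\prec d$.

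The next two lemmas show that admissibility implies solvability.

**Lemma 2.2.** *Suppose that there are vectors $\xi_h=[u_h;v_h]>0$ with $K_0\xi_h+K_1\xi_{h+1}\ge0$ for all $h\ge0$. Then (1.1) is solvable. If the inequality is strict for $h=0$, then $D_{X_{\min}}$ is a nonsingular M-matrix.*

*Proof.* For any $Z$, put $w_h:=v_h-Zu_h$. The second block row of (1.5) gives
$$[Z^T,\,I](K_0\xi_h+K_1\xi_{h+1})=\mathcal R(Z)u_h+\mathcal R(Z)^Tu_{h+1}+D_Zw_h+A_Z^Tw_{h+1}.\tag{2.3}$$
Take $Z=Z_k$ and suppose that $w_h\ge0$ for all $h$, which is true for $k=0$. The left side of (2.3) is nonnegative. Also $\mathcal R(Z)=Z_k-Z_{k+1}\le0$, $A_Z\le0$ and $D_Z\le I$. Hence
$$0\le(Z_k-Z_{k+1})u_h+w_h=v_h-Z_{k+1}u_h.$$
By induction, $Z_ku_h\le v_h$ for all $k$ and $h$, so the $Z_k$ are bounded. In the strict case, (2.3) with $Z=X_{\min}$ gives $D_Zw_0>0$ with $w_0\ge0$, and Lemma 1.3(i) applies. ∎

**Lemma 2.3.** *If the pencil is admissible, there are $\xi_h>0$ with $K_0\xi_h+K_1\xi_{h+1}>0$ for all $h\ge0$.*

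*Proof.* We first show that $J_c$ is an interval, by Kingman's convexity argument [9]. The entries of $P(z):=I-\operatorname{diag}(z^{-1}I,I)K(z)$ have the form $\alpha+\beta z^{\pm1}$ with $\alpha,\beta\ge0$. By Lemma 1.3(ii), $z\in J_c$ if and only if $P_c(z)x\le x$ for some $x>0$. If $(z,x)$ and $(\tilde z,\tilde x)$ satisfy this inequality, Hölder's inequality shows that so does $(z^t\tilde z^{1-t},x^t\tilde x^{1-t})$ for $0<t<1$, with entrywise powers and products.

Treating each class after all its successors, choose $z_c\in J_c$ with
$$\max_{d\succ c}z_d<z_c<\min_{b\prec c}\sup J_b,$$
where an empty maximum is $0$ and an empty minimum is $\infty$. This is possible. By the earlier choices, the left bound is smaller than both $\sup J_c$ and the right bound. By (c), $\inf J_c$ is smaller than the right bound. Using (a), choose also $s_c$ with $\max_{d\succ c}z_d<s_c<z_c$ and $\det K(s_c)\ne0$.

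Let $x_c(z)>0$ be an eigenvector of $K_c(z)$, with eigenvalue $\mu_c(z)$. Then $\mu_c(z_c)\ge0$ and $\mu_c(s_c)\ne0$. Define
$$\eta_h^c:=z_c^h\,x_c(z_c)+\delta\,\mu_c(s_c)\,s_c^h\,x_c(s_c).$$
Since $s_c<z_c$, a small $\delta>0$ makes all these vectors positive. Moreover,
$$(K_0)_c\,\eta_h^c+(K_1)_c\,\eta_{h+1}^c\ \ge\ \delta\,\mu_c(s_c)^2s_c^h\,x_c(s_c).$$
Let $\xi_h$ have blocks $t_c\eta_h^c$ with $t_c>0$. Apart from $c$ itself, only classes $d\succ c$ contribute to the rows in $c$ of $K_0\xi_h+K_1\xi_{h+1}$. Their contribution is $O(z_d^h)$, hence $O(s_c^h)$. It thus suffices to take each $t_c$ large enough after the $t_d$ with $d\succ c$ have been fixed. ∎

For the converse, suppose that $X=X_{\min}$ exists and that $D_X$ is a nonsingular M-matrix. Define
$$W:=-D_X^{-T}A_X\ge0.$$
For a class $c$, let $g_c$ and $r_c$ be the spectral radii of the principal submatrices of $W$ on $\{i:i\in c\}$ and on $\{i:i'\in c\}$, respectively. An empty submatrix has spectral radius zero.

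**Lemma 2.4.** *In this situation,*
$$X_{ij}>0\Rightarrow i'\preceq j,\qquad (D_X^{-T})_{ij}>0\Rightarrow i\preceq j,\qquad W_{ij}>0\Rightarrow i\preceq j.\tag{2.4}$$
*Moreover, (a) holds, and $J_c$ contains every $z>0$ with $g_c\le z$ and $r_cz\le1$.*

*Proof.* We prove the first implication for $Z_k$ by induction. A nonzero term of $F(Z)_{ij}$ has one of the forms
$$-C_{ij},\qquad N_{il}Z_{lj},\qquad -Z_{li}A_{lj},\qquad Z_{li}B_{lm}Z_{mj}.$$
By (2.2), these give respectively $i'\preceq j$, $\ i'\preceq l'\preceq j$, $\ i'\preceq l\preceq j$, and $i'\preceq l\preceq m'\preceq j$. It follows that the $(i,j)$ entries of $A_X$ and $D_X^T$ vanish unless $i\preceq j$. This property passes to products and inverses, which proves (2.4).

By (1.5), $\det K(z)=\det(D_X)^2\det(zI-W)\det(I-zW)$, so (a) holds.

By (2.2) and (2.4), all three factors in (1.5) with $Z=X$ are block triangular with respect to the classes. Their diagonal blocks therefore multiply: $K_c(z)=L_c\Delta_c(z)U_c$. Here $L_c^{-1},U_c^{-1}\ge0$, and $L_cU_c$ is a Z-matrix.

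The matrix $\Delta_c(z)$ is a block triangular Z-matrix with diagonal blocks $D_1^T(zI-W_1)$ and $(I-zW_2^T)D_2$. The subscripts $1$ and $2$ denote the principal submatrices of $D_X$ and $W$ on the index sets defining $g_c$ and $r_c$. The first block has a nonnegative inverse for $z>g_c$, and the second for $r_cz<1$. By continuity, $\Delta_c(z)$ is an M-matrix in the stated range. For $\varepsilon>0$,
$$K_c(z)+\varepsilon L_cU_c=L_c(\Delta_c(z)+\varepsilon I)U_c$$
is then a Z-matrix with a nonnegative inverse. Letting $\varepsilon\to0$ gives $z\in J_c$. ∎

**Lemma 2.5.** *In the same situation, $r_cg_d\le1$ if $c\preceq d$, and $r_cg_d<1$ if $c\prec d$.*

*Proof.* We may assume $r_cg_d>0$. Extend Perron vectors of the two submatrices by zeros. This gives nonzero $x,y\ge0$, supported on $\{i:i'\in c\}$ and $\{j:j\in d\}$, with $Wx\ge r_cx$ and $Wy\ge g_dy$.

Let $\mathcal V$ be the space of matrices whose support lies in that of $X$. Since $X=F(X)$, the nonnegative matrices $NX$, $X^TBX$ and $-X^TA_X$ are all at most $X$. Hence $\mathcal V$ is invariant under $H\mapsto D_XH$ and $H\mapsto H^TA_X$. It is therefore also invariant under $H\mapsto D_X^{-1}H$ and under
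$$\mathcal T(H):=H^TW=-(D_X^{-1}H)^TA_X.$$
Note that $\mathcal T^2(H)=W^THW$.

*Step 1: $x^TXy>0$.* Put $\xi_h:=[W^hy;XW^hy]$. By (1.5), $K_0\xi_h+K_1\xi_{h+1}=0$. Since $\xi_{h+1}\ge g_d\xi_h$, we can fix $h$ such that $\xi_h$ and $\xi_{h+1}$ have the same support $\Sigma$.

For $p\notin\Sigma$, row $p$ of this identity is a sum of nonpositive terms. So the graph has no edge from $p$ into $\Sigma$. As $\Sigma$ meets $d$, it must contain $c$. Thus $x^TXW^hy>0$, and
$$x^T\mathcal T^{2h}(X)y=(W^hx)^TXW^hy\ge r_c^h\,x^TXW^hy>0.$$
Since $\mathcal T^{2h}(X)\in\mathcal V$, it follows that $x^TXy>0$.

*Step 2: a grading.* Set
$$\phi(p):=\#\{q:q\preceq p\}-\#\{q:p\preceq q\}.$$
This function is constant on classes and strictly increasing along $\prec$. By (2.2), $\phi(p')=-\phi(p)$. Give the position $(i,j)$ the *grade*
$$\gamma_{ij}:=\phi(i)+\phi(j)=\phi(j)-\phi(i').$$
By (2.4), grades are nonnegative on the support of $X$. From the edges of the graph we also get
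$$N_{il}\ne0\Rightarrow\gamma_{lj}\le\gamma_{ij},\qquad A_{lj}\ne0\Rightarrow\gamma_{li}\le\gamma_{ij},\qquad B_{lm}\ne0\Rightarrow\gamma_{li}+\gamma_{mj}\le\gamma_{ij}.\tag{2.5}$$

Let $\mathcal U:=\mathcal V$ if $c=d$. If $c\prec d$, let $\mathcal U$ consist of the matrices in $\mathcal V$ that vanish at all positions of grade zero. By (2.4), $\mathcal U$ is invariant under $\mathcal T$ and under $H\mapsto D_X^{-1}H$.

By Step 1, $x_iX_{ij}y_j>0$ for some $i,j$. Then $e_ie_j^T\in\mathcal U$, and
$$x^T\mathcal T^{2h}(e_ie_j^T)y\ge(r_cg_d)^hx_iy_j\quad\text{for all }h.$$
Hence the spectral radius $\sigma$ of $\mathcal T$ on $\mathcal U$ satisfies $\sigma^2\ge r_cg_d$.

*Step 3: minimality of $X$.* By the Perron–Frobenius theorem, $\mathcal T(P)=\sigma P$ for some nonzero $P\ge0$ in $\mathcal U$. Put $H:=D_X^{-1}P$, so that $H\in\mathcal U$ and $0\le H\le\beta X$ for some $\beta>0$. For small $\varepsilon>0$, the matrix $Y:=X-\varepsilon H$ is nonnegative. By (1.3),
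$$\mathcal R(Y)=\varepsilon(\sigma-1)P-\varepsilon^2H^TBH.$$
Moreover,
$$H^TBH\le\beta H^TBX\le-\beta H^TA_X=\beta\sigma P.$$
If $\sigma>1$, then $\mathcal R(Y)\ge0$ for small $\varepsilon$. This gives $X\le Y$, a contradiction. Hence $\sigma\le1$.

Finally, suppose that $c\prec d$ and $\sigma=1$. Let $\gamma>0$ be the least grade on the support of $H$, and let $\Gamma$ be the set of positions of grade at most $\gamma$. By (2.5), $H^TBH$ is supported on grades at least $2\gamma$. Thus $F(Y)=Y$ on $\Gamma$.

Again by (2.5), for nonnegative $Z\in\mathcal V$ the entries of $F(Z)$ on $\Gamma$ are nondecreasing functions of the entries of $Z$ on $\Gamma$ alone. Induction gives $Z_k\le Y$ on $\Gamma$, and hence $X\le X-\varepsilon H$ on $\Gamma$. This is impossible, because $H$ does not vanish on $\Gamma$. So $\sigma<1$ when $c\prec d$. ∎

**Theorem 2.6.** *Under Assumption 1.1, and in particular under (1.2), equation (1.1) has a minimal nonnegative solution if and only if the pencil of the reduced equation is admissible.*

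*Proof.* If that pencil is admissible, apply Lemmas 2.3 and 2.2 to the reduced equation, and then use Lemma 2.1.

Conversely, let (1.1) be solvable. By Lemma 2.1, Lemmas 2.4 and 2.5 apply to the reduced equation. Lemma 2.4 gives (a). Since $r_cg_c\le1$, it also gives (b), together with $\inf J_c\le g_c$ and $\sup J_c\ge1/r_c$, where $1/0=\infty$. For $c\prec d$, Lemma 2.5 yields
$$\inf J_d\le g_d<1/r_c\le\sup J_c,$$
which is (c). ∎

For rational data the criterion can be decided exactly in polynomial time. Indeed, an irreducible Z-matrix is an M-matrix if and only if its proper leading principal minors are positive and its determinant is nonnegative [4, Chapter 6]. So each $J_c$ is described by the signs of at most $2n$ univariate polynomials, with degree at most $2n$ and polynomial bit length. Isolating and comparing their real roots takes polynomial time [1, Chapter 10].

### 2.2. The threshold $\kappa=1$

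When $K$ is irreducible, only the point $z=1$ matters and no reduction is needed.

**Theorem 2.7.** *Let Assumption 1.1 hold and let $K$ be irreducible. Then (1.1) is solvable if and only if $K$ is an M-matrix. If $K$ is a singular M-matrix with kernel vector $[u;v]>0$, then $X_{\min}$ is the only nonnegative solution, and $X_{\min}u=v$.*

*Proof.* If $K$ is an M-matrix, then $K\xi\ge0$ for some $\xi>0$, and Lemma 2.2 applies with $\xi_h=\xi$.

Suppose in addition that $K$ is singular, and let $X$ be any solution. By (1.5), $\det K=\det(E-GX)^2$, so $(E-GX)y=0$ for some $y\ne0$. Then $K[y;Xy]=0$. The kernel of $K$ is one-dimensional, so
$$Xu=v,\qquad(E-GX)u=0.\tag{2.6}$$
If $X\ge0$, then $X-X_{\min}$ is nonnegative and annihilates $u>0$. Hence $X=X_{\min}$.

Now suppose that $K$ is not an M-matrix but that $Y\ge0$ solves (1.1). Choose $s>0$ such that $K+sI$ is a singular M-matrix, with kernel vector $[u;v]>0$. This matrix belongs to the equation $\mathcal R_s(X):=\mathcal R(X)+sX=0$, which is therefore solvable. Let $X$ be its minimal solution. Since $\mathcal R_s(Y)=sY\ge0$, we have $H:=Y-X\ge0$. Applying (1.3), (1.6) and (2.6) to $\mathcal R_s$ gives
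$$s\,u^TYu=-u^TH^TBHu\le0.$$
Thus $Y=0$ and $C=0$, which contradicts the irreducibility of $K$. ∎

Suppose that $E^{-1}\ge0$. The splitting of $K$ with first term $\operatorname{diag}(E,E^T)$ has an iteration matrix of spectral radius $\sqrt\kappa$. By Lemma 1.3(iii), $K^{-1}\ge0$ if and only if $\kappa<1$. Under (1.2), a limiting argument then shows that $K$ is an M-matrix if and only if $\kappa\le1$.

The remaining results do not need the signs of $A$ and $D$. The case $z=0$ of the next proposition is [2, Proposition 7].

**Proposition 2.8.** *Let $B\ge0$, $C\le0$ and $\mathcal S^{-1}\ge0$. Suppose that, for some $z\ge0$, we have $(D+zA^T)^{-1}\ge0$ and $K(z)[u;v]\ge0$ with $u,v>0$. Then $X_{\min}$ exists and $X_{\min}u\le v$.*

*Proof.* Use the iteration $\mathcal S(Z_{k+1})=Z_k^TBZ_k-C$, $Z_0=0$, of [3]. Since $\mathcal S^{-1}\ge0$, its iterates increase and lie below every $Y\ge0$ with $\mathcal R(Y)\ge0$. If they are bounded, they converge to $X_{\min}$.

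Assume that $w:=v-Z_ku\ge0$, and put $H:=Z_{k+1}-Z_k\ge0$. Then $\mathcal R(Z_k)=-\mathcal S(H)$, and the second block row of (1.5) gives
$$0\le(D+zA^T)(w-Hu)-H^T(A+zD^T)u-Z_k^T(B+zB^T)w.$$
Since $(A+zD^T)u\ge(B+zB^T)v\ge0$, it follows that $(D+zA^T)(w-Hu)\ge0$. Thus $v-Z_{k+1}u=w-Hu\ge0$, and induction completes the proof. ∎

**Lemma 2.9.** *Let Assumption 1.2 hold and let $Z\ge0$. Then $\mathcal R'[Z]^{-1}\ge0$ if and only if $(E-GZ)^{-1}\ge0$.*

*Proof.* We have $\mathcal R'[tZ]=\mathcal S-t\mathcal B$, where $\mathcal B(H):=Z^TBH+H^TBZ$ is a nonnegative operator. We use Lemma 1.3(iii) in both directions.

If $\mathcal R'[Z]^{-1}\ge0$, then $\mathcal R'[tZ]$ is onto for all $t\in[0,1]$. By (1.6), $E-tGZ$ is nonsingular for these $t$, so $(E-GZ)^{-1}\ge0$.

Conversely, suppose that $(E-GZ)^{-1}\ge0$ but $\rho(\mathcal S^{-1}\mathcal B)=1/t\ge1$. Then $\mathcal R'[tZ](H)=0$ for some nonzero $H\ge0$. With $T:=(E-tGZ)^{-1}\ge0$, identity (1.4) gives $HT+(HT)^T=0$. Hence $HT=0$ and $H=0$, a contradiction. ∎

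**Theorem 2.10.** *Under Assumption 1.2, the following are equivalent:*

(i) $\kappa<1$;

(ii) $\mathcal R(Y)>0$ *for some* $Y\ge0$;

(iii) $X_{\min}$ *exists and* $\mathcal R'[X_{\min}]^{-1}\ge0$.

*Proof.* Assume (i), and replace $C$ by $C-\varepsilon\mathbf 1\mathbf 1^T$ with $\varepsilon>0$ so small that (i) persists. Proposition 2.8, with $z=1$ and $[u;v]=K^{-1}\mathbf 1$, gives a solution $Y\ge0$ of the perturbed equation. Then $\mathcal R(Y)=\varepsilon\mathbf 1\mathbf 1^T>0$.

That (ii) implies (iii) is the argument of [3, Lemma 3.2]. The iteration in Proposition 2.8 gives $X_{\min}\le Y$. By (1.3), $\mathcal R'[X_{\min}](Y-X_{\min})\ge\mathcal R(Y)>0$, and Lemma 1.3(iii) applies.

Assume (iii). By Lemma 2.9, $(E-GX_{\min})^{-1}\ge0$. All three factors in (1.5), with $z=1$ and $Z=X_{\min}$, then have nonnegative inverses. Hence $K^{-1}\ge0$ and $\kappa<1$. ∎

Under (1.2) with $\kappa<1$, the matrix $D_X^T+A_X$ at $X=X_{\min}$ is thus a nonsingular M-matrix, and so $\rho(W)<1$. Consequently, $X_{\min}$ is the solution associated with the eigenvalues of the pencil inside the unit disk, which is the one targeted by the doubling algorithm of [2].

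## 3. The Newton–Kleinman method

The method of [3] starts from $X_0=0$ and solves one T-Sylvester equation per step:
$$\mathcal R'[X_k](S_k)=-\mathcal R(X_k),\qquad X_{k+1}=X_k+S_k.\tag{3.1}$$
For $u>0$ we use the norm $\|H\|_u:=\sum_{i,j}u_i|H_{ij}|u_j$. For $0<\theta\le1$, let $K^{(\theta)}$ be the matrix $K$ with $G$ replaced by $G/\theta$. We suppose that $\xi=[u;v]>0$ satisfies one of the following conditions:

- **(A)** $\kappa<\theta$ and $K^{(\theta)}\xi\ge0$;
- **(B)** $\kappa=\theta$ and $\xi$ spans the kernel of $K^{(\theta)}$.

If $\kappa<1$, then (A) holds for every $\theta\in(\kappa,1]$ with $\xi=(K^{(\theta)})^{-1}\mathbf 1$. If (1.2) holds, $K$ is irreducible and (1.1) is solvable, then $0<\kappa\le1$ and $K^{(\kappa)}$ is an irreducible singular M-matrix. In that case (B) holds with $\theta=\kappa$.

**Theorem 3.1.** *Let Assumption 1.2 and either (A) or (B) hold. Then every equation in (3.1) is uniquely solvable, and $X_k$ increases to $X_{\min}$. For all $k\ge0$,*
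$$\|\mathcal R(X_{k+1})\|_u\le\tfrac12\|\mathcal R(X_k)\|_u,\tag{3.2}$$
$$\|\mathcal R(X_k)\|_u\le2^{-k}\theta^{2^k-1}\|C\|_u,\qquad0\le(X_{\min}-X_k)u\le\theta^{2^k-1}v.\tag{3.3}$$

*Proof.* First let $\theta=1$. By Proposition 2.8, $X_{\min}$ exists and $X_{\min}u\le v$. We prove by induction that
$$0\le X_k\le X_{\min},\qquad\mathcal R(X_k)\le0,\qquad\mathcal R'[X_k]^{-1}\ge0.$$
This is clear for $k=0$. Suppose that it holds for $k$. Then $S_k\ge0$, and (1.3) gives
$$\mathcal R(X_{k+1})=-S_k^TBS_k\le0,$$
$$\mathcal R'[X_k](X_{\min}-X_{k+1})=(X_{\min}-X_k)^TB(X_{\min}-X_k)\ge0.$$
Thus $X_{k+1}\le X_{\min}$.

Put $w_j:=v-X_ju\ge0$ and $\nu_j:=\|\mathcal R(X_j)\|_u$ for $j\le k+1$. Since $Eu\ge Gv$ and $w_k\ge S_ku$, identity (1.6) yields
$$\nu_k=(S_ku)^T(E-GX_k)u\ \ge\ (S_ku)^TGw_k\ \ge\ (S_ku)^TG(S_ku)=2\nu_{k+1}.\tag{3.4}$$
This is (3.2).

It remains to show that $\mathcal R'[X_{k+1}]^{-1}\ge0$. In case (A), this follows from Theorem 2.10 and Lemma 1.3(iii).

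In case (B), the factorization (1.5) shows that $[u;w_j]$ spans the kernel of $\Delta_{X_j}(1)$. With $R_j:=\mathcal R(X_j)+\mathcal R(X_j)^T\le0$, this gives
$$(E-GX_j)u=Gw_j,\qquad R_ju+(E-GX_j)^Tw_j=0,\qquad 2\nu_j=w_j^TGw_j.\tag{3.5}$$
We have $E^{-1}GX_{k+1}u\le E^{-1}Gv=u$, so $\rho(E^{-1}GX_{k+1})\le1$. By Lemmas 1.3(iii) and 2.9, it suffices to exclude equality.

If equality holds, then $(E-GX_{k+1})y=0$ for some nonzero $y\ge0$. By (3.5), $y^TR_{k+1}u=0$. Since $R_{k+1}$ is symmetric and nonpositive and $u>0$, we get $R_{k+1}y=0$. Thus $[y;0]$ lies in the kernel of $\Delta_{X_{k+1}}(1)$. This forces $w_{k+1}=0$, that is, $S_ku=w_k$.

The first equality in (3.4), together with (3.5), now gives $\nu_k=w_k^TGw_k=2\nu_k$. Hence $\mathcal R(X_k)=0$ and $X_{k+1}=X_k$. But $E-GX_k$ is nonsingular by Lemma 2.9, a contradiction. This completes the induction.

The sequence $X_k$ increases and is bounded by $X_{\min}$, and $\nu_k\to0$. Its limit is therefore $X_{\min}$, and the theorem holds for $\theta=1$.

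Now let $\theta<1$. Then $\kappa<1$ and $K\xi\ge0$, so the case already proved applies to (1.1). It also applies, with the same $\xi$, to the equation with $B/\theta$ in place of $B$. Mark the quantities of that equation by a tilde. We claim that
$$X_k\le\tilde X_k,\qquad-\mathcal R(X_k)\le-\theta^{2^k-1}\tilde{\mathcal R}(\tilde X_k).$$
This is true for $k=0$. If it holds for $k$, Lemma 1.3(iii) gives $\mathcal R'[X_k]^{-1}\le\tilde{\mathcal R}'[\tilde X_k]^{-1}$, and hence $S_k\le\theta^{2^k-1}\tilde S_k$. Therefore $X_{k+1}\le\tilde X_{k+1}$ and
$$S_k^TBS_k\le\theta^{2^{k+1}-1}\tilde S_k^T(B/\theta)\tilde S_k,$$
which proves the claim.

The first bound in (3.3) follows from the claim and (3.2) for the comparison equation. The second follows from
$$(X_{\min}-X_k)u=\sum_{j\ge k}S_ju\le\theta^{2^k-1}\tilde X_{\min}u\le\theta^{2^k-1}v.\qquad∎$$

## 4. Examples

In all three examples $D=I$ and $A=0$, so (1.2) holds.

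**Example 4.1.** Let $B$ and $-C$ be any nonnegative matrices such that $G$ and $Q$ are positive with unit row sums. Then $K$ is irreducible, $K\mathbf 1=0$ and $\kappa=1$. By Theorem 2.7 there is exactly one nonnegative solution, and it is a stochastic matrix. By Theorem 2.10 there is no strict supersolution, so [3, Theorem 3.3] does not apply. Nevertheless, by Theorem 3.1 Newton's method converges, and each step at least halves $\sum_{i,j}|\mathcal R(X_k)_{ij}|$.

**Example 4.2.** For reducible data, $\kappa$ alone does not decide solvability. Take
$$B=e_2e_1^T,\qquad C=-\begin{bmatrix}0&a\\ b&\varepsilon\end{bmatrix},\qquad a,b>0,\quad\varepsilon\ge0.$$
Both indices are active, and $\kappa=a+b$. The classes are $c=\{1,2'\}$ and $d=\{2,1'\}$, with $c\prec d$ exactly when $\varepsilon>0$. If $b\ge1$, then $J_c$ and $J_d$ are empty. Otherwise
$$J_c=\Big(0,\frac{1-b}{a}\Big],\qquad J_d=\Big[\frac a{1-b},\infty\Big).$$
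For $\varepsilon=0$, Theorem 2.6 says that the equation is solvable if and only if $b<1$, however large $\kappa$ is. For $\varepsilon>0$, it is solvable if and only if $a+b<1$. In particular, if $\varepsilon>0$ and $a+b=1$, then $K$ is an M-matrix but there is no nonnegative solution. The inequality in (c) must therefore be strict.

These conclusions can be checked directly. The iterates (2.1) keep $X_{11}=0$ and $X_{21}=b$, and the remaining equations are $X_{12}=a+bX_{12}$ and $X_{22}=\varepsilon+X_{22}X_{12}$.

**Example 4.3.** Let $n=3$, $B=e_2e_1^T$ and $C=-e_2e_1^T-e_1e_3^T$. A nonnegative solution would satisfy $X_{21}\ge1$ and $X_{13}=1+X_{21}X_{13}$, so none exists. The active indices are $1$ and $2$. Both blocks of the reduced pencil are singular M-matrices for every $z>0$. Thus (b) and (c) hold, and only (a) fails.

On the other hand, the $2\times2$ equation with $B=-C=e_2e_1^T$ has this same singular pencil and is solved by $e_2e_1^T$. For that equation only the index $2$ is active. So the restriction to active indices cannot be omitted either.

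## 5. Conclusions

Theorem 2.6 decides the existence of a minimal nonnegative solution for all data admitted in [3], and for the larger class given by Assumption 1.1. Under (1.2), strict solvability, and solvability in the irreducible case, depend only on $A+D^T$, $B+B^T$ and $C+C^T$, through the single number $\kappa$. The same number gives global bounds for Newton's method.

Theorem 3.1 does not cover all solvable reducible problems with $\kappa\ge1$. For those, Newton's method can be restricted to the support of $X_{\min}$, as in [5]. At $\kappa=1$ our rate concerns the residual, and an equally explicit rate for the error is left open.

## References

Statement numbers for [2] and [3] refer to the arXiv versions.

[1] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] P. Benner, B. Iannazzo, B. Meini and D. Palitta, *Palindromic linearization and numerical solution of nonsymmetric algebraic T-Riccati equations*, BIT, 62 (2022); arXiv:2110.03254.

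[3] P. Benner and D. Palitta, *On the solution of the nonsymmetric T-Riccati equation*, Electron. Trans. Numer. Anal., 54 (2021), pp. 68–88; arXiv:2003.03693.

[4] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[5] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput., 39 (2010); arXiv:1001.0340.

[6] C.-H. Guo, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 225–242.

[7] C.-H. Guo and N. J. Higham, *Iterative solution of a nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 396–412.

[8] B. Iannazzo, B. Meini and F. Poloni, *Deflating subspaces of T-palindromic pencils and algebraic T-Riccati equations*, Linear Multilinear Algebra, 2023.

[9] J. F. C. Kingman, *A convexity property of positive matrices*, Quart. J. Math., 12 (1961), pp. 283–284.

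[10] M. Miyazawa, *A superharmonic vector for a nonnegative matrix with QBD block structure and its application to a Markov modulated two dimensional reflecting process*, arXiv:1501.03913.

[11] T. Ozawa, *Convergence parameters of nonnegative block tri-diagonal matrices and their application to multi-dimensional QBD processes*, arXiv:1611.02434.

[12] F. Poloni, *Quadratic vector equations*, Linear Algebra Appl., 438 (2013); arXiv:1004.1500.

[13] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed., Springer, 2000.
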